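# A Square Root Law for Semismooth Conjugate Gradients on Gauges — Typical Rates and Resonances

Claude

*Autonomous unpublished manuscript*

With exact line searches and no resets, the semismooth conjugate gradients method of Bethke, Griewank and Walther reduces the Euclidean norm like $k^{-1/2}$, unless it hits the minimizer. We ask what determines this exponent for other gauges, i.e., for possibly asymmetric norms. A run that never hits the minimizer cannot converge faster than $1/k$. Its error is asymptotically proportional to the length of the search direction, and hence of exact order $k^{-1/2}$, if the unit sphere is $C^3$ and positively curved, or is a planar polygon with algebraic vertices. For a polyhedral gauge in any dimension and random starting data with a density, the same law holds with probability tending to one as the initial direction is shortened. The law does have exceptions: every exponent in $(0,1)$ is attained by some run on some maximum of four linear functions in the plane.

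**Keywords:** Conjugate gradient method, Shortest residual update, Sharp minimizer, Null-step, Adiabatic invariant, Equidistribution

## 1 Introduction and motivation

The semismooth conjugate gradients method of [3] alternates an exact line search with a very cheap update. The new direction $d_k$ is the shortest convex combination of the old direction and a negative generalized gradient orthogonal to it. This update goes back to Wolfe [14], whose convergence theory uses resets, and it is a rescaling of the formula of Fletcher and Reeves [8]. It is shown in [3] that a limit of the iterates must be Clarke stationary. Moreover, $\|d_k\|$ has order $k^{-1/2}$ if the gradients stay away from zero.

The length of $d_k$ does not by itself bound the error. The error is computed in [3] for one objective, the Euclidean norm, where rotational symmetry gives the order $k^{-1/2}$. The authors expect this order to be typical for sharp minimizers. We are not aware of a rate for this method on any other norm.

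The rates available for related methods concern different situations. Powell [13] described the slow progress of the unrestarted Fletcher–Reeves method on a two-dimensional quadratic, and worst-case bounds for smooth strongly convex objectives are given in [6]. The nonsmooth guarantees in [7] and [10] are for other iterations, which use averaging with the starting point and Moreau–Yosida regularization, respectively. For BFGS, convergence on the Euclidean norm [9] was recently extended to all gauges [15], and arbitrarily slow linear rates on a family of nonsmooth functions are constructed in [4].

Here we ask how the shape of the unit ball enters the exponent. Gauges are the natural setting, since they are the first order models of convex functions at sharp isolated minimizers. In particular, a convex piecewise affine function with a unique minimizer agrees near that point with a translated polyhedral gauge.

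The answer comes from the ratio $f(x_k)/\|d_k\|$. Its drift is governed by one number $w_k\in[-1,1)$ per step, and the exponent is $1/2$ when these numbers average to zero.

- On a $C^3$ positively curved unit sphere each $w_k$ is small, and the ratio converges on every run that avoids the minimizer (Theorem 1).
- On a polygon the $w_k$ follow slowly perturbed quadratic sequences modulo 2. Their leading coefficient is set by the product of the perimeter and the integral of the reciprocal support function. If this product is irrational, every run that avoids the minimizer has exponent $1/2$. For algebraic vertices, Baker's theorem yields convergence of the ratio (Theorem 2).
- Special runs on resonant quadrilaterals realize all exponents in $(0,1)$ (Theorem 3).
- On an arbitrary polytope, for most starting data with short $d_0$, the ratio converges and stays almost constant for all time (Theorem 4). No arithmetic condition and no ergodicity assumption is needed.

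The last statement is an adiabatic invariance result. The idea of averaging outside a small set of initial data is due to Anosov, Kasuga and Neishtadt, see [1, Chapter 6]. Our map is discontinuous and the time interval is infinite, so we prove the required estimates directly.

Section 2 derives the basic balance and treats smooth gauges. Section 3 solves the null-step dynamics at a kink in closed form. Polygons are studied in Section 4 and polytopes in Section 5. Section 6 lists what remains open.

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. Constants $C$ and those implied by $O(\cdot)$ depend only on $f$ unless stated otherwise. We write $a_k\sim b_k$ if $a_k/b_k\to1$, and $a_k\asymp b_k$ if this quotient stays between two positive constants.

## 2 The method on a gauge

A *gauge* is a convex, positively homogeneous function $f\colon\mathbb R^n\to\mathbb R$ that is positive outside the origin. Its unit ball is $K:=\{f\le1\}$. For $x\neq0$, every $g\in\partial f(x)$ satisfies $\langle g,x\rangle=f(x)$ and $C^{-1}\le\|g\|\le C$.

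**The iteration** For convex $f$, the method of [3] is an instance of the following scheme. Our results hold for any choice in steps 1 and 2.

> **Algorithm 1.** Given $x_0\ne0$ and $d_0\neq0$, for $k=1,2,\dots$
>
> 1. Let $x_k$ minimize $f$ on $x_{k-1}+\mathbb Rd_{k-1}$. If $x_{k-1}$ is such a minimizer, take $x_k=x_{k-1}$.
> 2. Choose $g_k\in\partial f(x_k)$ with $\langle g_k,d_{k-1}\rangle=0$.
> 3. Set $d_k=\dfrac{\|g_k\|^2d_{k-1}-\|d_{k-1}\|^2g_k}{\|g_k\|^2+\|d_{k-1}\|^2}$.

A step with $x_k=x_{k-1}$ is a *null-step*, and any other step is *serious*. A run is *nonterminating* if $x_k\ne0$ for all $k$. As in [3], the vectors $p_k:=d_k/\|d_k\|^2$ satisfy, for $k\ge1$,

$$p_k=p_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad \langle g_k,p_k\rangle=-1,\qquad \|p_k\|^2=\|p_{k-1}\|^2+\frac1{\|g_k\|^2}.\tag{1}$$

Hence $\|d_k\|\asymp k^{-1/2}$ on every nonterminating run.

**Definition 1** (Square root law)**.** A run *obeys the square root law* if it is nonterminating and $I_k:=f(x_k)/\|d_k\|$ has a limit in $(0,\infty)$.

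Such a run satisfies $f(x_k)\asymp\|x_k\|\asymp k^{-1/2}$.

**The update as a reflection** Put

$$f_k:=f(x_k),\qquad v_k:=x_k/f_k\in\partial K,\qquad q_k:=2p_k+v_k,\qquad r_k:=\|q_k\|.$$

Since $\langle g_k,2p_{k-1}+v_k\rangle=1$, Equation (1) shows that

$$q_k\ \text{ is the mirror image of }\ 2p_{k-1}+v_k\ \text{ in the hyperplane } g_k^\perp.\tag{2}$$

In particular, null-steps do not change $r_k$. Moreover, $r_k=2\|p_k\|+O(1)$, so that $I_k=\frac12f_kr_k(1+O(1/r_k))$.

For $k\ge1$ write $x_{k+1}=x_k+t_kp_k$. The subgradient inequality and (1) give $0\le f_k-f_{k+1}\le t_k$. For a serious step we define

$$w_k:=1-2\,\frac{f_k-f_{k+1}}{t_k}\in[-1,1),$$

and for a null-step $w_k:=0$. Finally, let $\ell_k:=\|v_{k+1}-v_k\|$.

**Lemma 1** (Balance)**.** *There is $r_*$ such that, if $k\ge1$, $x_k\neq0$ and $r_k\ge r_*$, then $x_{k+1}\ne0$ and*

$$r_{k+1}-r_k=\ell_k\bigl(1+O(r_k^{-2})\bigr),\qquad \log\frac{f_{k+1}r_{k+1}}{f_kr_k}=\frac{w_k\ell_k}{r_k}+O\Bigl(\frac{\ell_k}{r_k^2}\Bigr).\tag{3}$$

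*Furthermore, $\sum_{j\ge k}\ell_j/r_j^2=O(1/r_k)$.*

*Proof.* If $x_{k+1}=0$, then $p_k$ is a multiple of $v_k$. By (1) we get $p_k=-v_k$ and $r_k=\|v_k\|$, which is excluded for large $r_*$. Substituting the definitions gives

$$v_{k+1}-v_k=\frac{t_k}{2f_{k+1}}(q_k-w_kv_k),\qquad \frac{f_k}{f_{k+1}}=1+\frac{(1-w_k)\ell_k}{\|q_k-w_kv_k\|}.\tag{4}$$

By (2), $r_{k+1}=\|q_k+v_{k+1}-v_k\|$. Every point on the segment from $q_k$ to $q_k+v_{k+1}-v_k$ makes an angle $O(1/r_k)$ with the direction of that segment. This proves the first estimate, and thus $\log(r_{k+1}/r_k)=\ell_k/r_k+O(\ell_k/r_k^2)$. The second estimate now follows from the second identity in (4). The sum is bounded by a multiple of $\int_{r_k}^\infty r^{-2}\,dr$. □

Thus $r_k$ measures, up to a bounded error, the length of the path traced by the normalized iterates.

**Corollary 1** (Speed limit)**.** *Every nonterminating run on a gauge satisfies $\liminf_k kf(x_k)>0$.*

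*Proof.* The increments of $\log(f_kr_k^2)$ are $(1+w_k)\ell_k/r_k\ge0$ up to summable errors, and $r_k^2\asymp k$. □

**Theorem 1** (Smooth gauges)**.** *Let the gauge $f$ be $C^3$ outside the origin, and let $\nabla^2f(v)$ be positive definite on $\nabla f(v)^\perp$ for all $v\in\partial K$. Then every nonterminating run obeys the square root law, and $I_k=I_\infty(1+O(k^{-1/2}))$.*

*Proof.* Let $\varphi(s):=f(v_k+sp_k/\|p_k\|)$, so that $\varphi'(0)=-1/\|p_k\|$. The unit vector $p_k/\|p_k\|$ is within $O(1/r_k)$ of the tangent space at $v_k$. Hence $\varphi''(0)\ge C^{-1}$ for large $k$. Also, $\varphi'''$ is uniformly bounded on a fixed interval around $0$. The minimizer $s_*$ of $\varphi$ is therefore $O(1/r_k)$, and the trapezoidal rule gives

$$\frac{1-w_k}2=\frac{\varphi(s_*)-\varphi(0)}{s_*\varphi'(0)}=\frac12+O\bigl(s_*^2\|p_k\|\bigr).$$

So $w_k=O(1/r_k)$, and Lemma 1 yields the assertion. □

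## 3 Null-steps at a kink

From now on $K$ is a polytope. Then the $w_k$ need not be small, and we have to determine how they are distributed.

**Facets and ridges** Let $A,B$ be facets that meet in a *ridge*, i.e., a face of dimension $n-2$. We orient the ridge from $A$ to $B$. Let $a,b$ be the gradients of $f$ on the cones over $A,B$, and let $h_A=1/\|a\|$, $h_B=1/\|b\|$ be the distances of the facet hyperplanes from the origin.

All points $v$ of the ridge have the same projection onto $E:=\operatorname{span}\{a,b\}$. We identify $E$ isometrically with $\mathbb C$ so that this projection is a number $z>0$ and

$$a=\frac{e^{i\phi_-}}{z\cos\phi_-},\qquad b=\frac{e^{i\phi_+}}{z\cos\phi_+},\qquad-\frac\pi2<\phi_-<\phi_+<\frac\pi2 .$$

The unit vectors $\nu^\pm:=ie^{i\phi_\pm}$ are normal to the ridge. The vector $\nu^-$ is parallel to $A$ and points out of $A$, while $\nu^+$ is parallel to $B$ and points into $B$. Define

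$$\xi^\pm:=\langle v,\nu^\pm\rangle=-z\sin\phi_\pm,\qquad c:=\frac1z\int_{\phi_-}^{\phi_+}\frac{d\phi}{\cos\phi}>0.\tag{5}$$

By homogeneity, a current point $x$ and a current vector $p$ can be represented by the *state* $(v,q)=(x/f(x),\,2p+x/f(x))$. Let $v$ lie in the relative interior of the ridge. We write $\rho e^{i\chi}$ for the component of $q$ in $E$, and $q_\parallel$ for the component parallel to the ridge. The state is

- an *arrival state* if $w^-:=\langle a,q\rangle\in[-1,1)$ and $\langle q,\nu^-\rangle>0$,
- a *departure state* if $w^+:=\langle b,q\rangle\in[-1,1)$ and $\langle q,\nu^+\rangle>0$.

**Lemma 2** (Crossing a ridge)**.** *There is $\rho_*$ such that the following holds for $\rho\ge\rho_*$. From any state with $\langle a,p\rangle\le0\le\langle b,p\rangle$, the method reaches a departure state after $O(\rho)$ updates, without moving $x$. Each update preserves $\rho$ and $q_\parallel$ and adds $2\operatorname{artanh}(z/\rho)$ to $\Lambda:=\log\tan(\chi/2)$.*

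*From an arrival state the number of updates is $N=c\rho/2+O(1)$. The map $w^-\mapsto w^+$ is a piecewise smooth bijection of $[-1,1)$ with*

$$w^+=w^-+c\rho-2N+\frac1\rho\Bigl(\frac{\xi^-(w^-)^2-\xi^+(w^+)^2}2-\frac{cz^2}3\Bigr)+O(\rho^{-2}),\tag{6}$$

$$\log\frac{\partial w^+}{\partial w^-}=\frac{\xi^-w^--\xi^+w^+}\rho+O(\rho^{-2}).\tag{7}$$

*Proof.* Put $\beta:=z/\rho$ and

$$\chi_\pm(w):=\phi_\pm+\frac\pi2-\arcsin(w\beta\cos\phi_\pm).$$

For small $\beta$ and $|w|\le1$ these angles lie in $(0,\pi)$. Arrival states have $\chi=\chi_-(w^-)$, and departure states have $\chi=\chi_+(w^+)$. The condition $\langle a,p\rangle\le0\le\langle b,p\rangle$ is equivalent to $\chi\in[\chi_-(1),\chi_+(1)]$.

As long as this condition holds, $x$ is minimal on the search line, and exactly one $g\in\partial f(x)=[a,b]$ is orthogonal to $p$. By (2), the update fixes $q_\parallel$ and reflects $\rho e^{i\chi}$ in the line $g^\perp\cap E$. This line is spanned by the projection $\rho e^{i\chi}-z$ of $2p$. The update is therefore the Möbius transformation

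$$e^{i\chi}\longmapsto\frac{e^{i\chi}-\beta}{1-\beta e^{i\chi}},\qquad\text{i.e.,}\qquad\tan\frac\chi2\longmapsto\frac{1+\beta}{1-\beta}\tan\frac\chi2 .$$

This is the asserted translation of $\Lambda$.

At $\chi_-(1)$ and $\chi_+(1)$ the mirrors are $a^\perp$ and $b^\perp$, so $\chi_\pm(1)$ is mapped to $\chi_\pm(-1)$. Consequently, the arrival and departure arcs are half-open $\Lambda$-intervals whose length is exactly one translation step. The first angle beyond $\chi_+(1)$ thus lies in the departure arc, and the induced map between the two arcs is a piecewise smooth bijection. It is determined by

$$\Lambda(\chi_+(w^+))-\Lambda(\chi_-(w^-))=2N\operatorname{artanh}\beta .$$

Taylor expansion in $w\beta$ gives

$$\Lambda(\chi_\pm(w))=\int_0^{\phi_\pm}\frac{d\phi}{\cos\phi}-w\beta+\frac{w^2\beta^2}2\sin\phi_\pm+O(\beta^3),$$

$$\partial_w\Lambda(\chi_\pm(w))=-\beta\Bigl(1+\frac{\xi^\pm w}\rho+O(\rho^{-2})\Bigr).\tag{8}$$

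The first expansion yields the bounds on the number of updates. Dividing by $\beta$ and using $\operatorname{artanh}\beta=\beta+\beta^3/3+O(\beta^5)$ then gives (6). Equation (8) gives (7). □

**The flight across a facet** Consider a departure state with $\rho\ge\rho_*$ and put $w=w^+$. The vector $V:=q-wv$ is parallel to $B$. It points into $B$ if $\rho_*$ is large, because

$$\langle q,\nu^+\rangle^2=\rho^2-w^2h_B^2.\tag{9}$$

On the cone over $B$ the slope of $f$ along $p$ is $(w-1)/2<0$. By (4), the normalized point moves along $V$ until it reaches the relative boundary of $B$ at some $v'$. There the state is $(v',q+v'-v)$, and the new value of $V$ is $V+(1-w)(v'-v)$, a positive multiple of the old one.

Suppose that $v'$ lies in the relative interior of a ridge and that $\rho'\ge\rho_*$ for this ridge. Since $V$ points out of $B$ at $v'$, the analogue of (9) shows that the new state is an arrival state with $w^-=w$. The slope beyond the ridge is positive, so the line search stops exactly there. In particular, $w$ is the number $w_k$ of this serious step.

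## 4 Convergence rates on polygons

Let $n=2$ and let $K$ have $J$ vertices. The ridges are the vertices, and $\rho=r$. Let $P$ be the perimeter of $K$ and $Q$ the sum of the constants (5) over all vertices. In terms of the support function $h_K$,

$$Q=\int_0^{2\pi}\frac{d\phi}{h_K(\cos\phi,\sin\phi)} .$$

Once a run reaches a departure state with large $r$, it circles the polygon forever. In this section the subscript $j$ counts departures. Thus $c_j,z_j$ belong to the $j$th vertex visited, and $\ell_j,h_j,w_j$ belong to the following edge. During a flight the component of $q$ along the edge grows by exactly $\ell_j$. With (9) this gives

$$r_{j+1}=r_j+\ell_j-\frac{\ell_jh_j^2w_j^2}{2r_j^2}+O(r_j^{-3}).\tag{10}$$

**The nonresonant case** A real number $\gamma$ is *Diophantine* if there is $\tau$ such that $|\gamma-l/m|\ge m^{-\tau}$ for all integers $l$ and $m\geq2$.

**Theorem 2** (Nonresonant polygons)**.** *Consider a nonterminating run on a polygonal gauge. Then $\|d_k\|\sim\sqrt{Q/(Pk)}$, and the number of serious steps among the first $k$ is asymptotic to $2J\sqrt{k/(PQ)}$. Moreover:*

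1. *If $PQ$ is irrational, then $f(x_k)=k^{-1/2+o(1)}$.*
2. *If $PQ$ is Diophantine, the run obeys the square root law, and $\sqrt k\,f(x_k)$ has a limit in $(0,\infty)$.*
3. *If the vertices have algebraic coordinates, then $PQ$ is Diophantine.*

*Proof.* In this proof constants may depend on the run. Let $k$ be large. If $v_k$ is interior to an edge, then $p_k$ makes a nonzero angle $O(1/r_k)$ with that edge. It is then parallel to no edge, and $v_{k+1}$ is a vertex. Once a line search ends at a vertex, Lemma 2 leads to a departure state. So the run eventually circles $K$.

For fixed $i$, Equation (10) gives $r_{i+mJ}=mP+\text{const}+O(1/m)$. By Lemma 2, the $m$th revolution takes $PQm/2+O(1)$ iterations. During this revolution we therefore have

$$k\sim PQm^2/4,\qquad r_k\sim mP.\tag{11}$$

This proves the first two assertions.

Fix $i$ and put $W_m:=w_{i+mJ}$. Summing (6) over a revolution gives

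$$W_{m+1}-W_m\equiv PQ\,m+\text{const}+O(1/m)\pmod 2 .$$

Hence, for $0\le l<M$ and suitable real numbers $\gamma_m,\gamma_m'$,

$$W_{m+l}/2\equiv PQ\,l^2/4+\gamma_ml+\gamma'_m+O(M/m)\pmod1 .$$

Let $D_M$ be the supremum over $\gamma,\gamma'$ of the discrepancy of $(PQ\,l^2/4+\gamma l+\gamma')_{0\le l<M}$. We use the inequalities of Erdős–Turán and van der Corput [11, Chapters 1 and 2], with $H$ frequencies and $H$ shifts. After differencing, the exponential sums are geometric and their bounds do not involve $\gamma,\gamma'$. For $2\le H\le M$ this gives

$$D_M\le C\log H\,\Bigl(\frac1H+\frac1{M\Delta_H}\Bigr)^{1/2},\qquad\Delta_H:=\min_{1\le s\le H^2}\operatorname{dist}(sPQ/2,\mathbb Z).$$

Thus $D_M\to0$ if $PQ$ is irrational. If $PQ$ is Diophantine, taking for $H$ a small power of $M$ gives $D_M=O(M^{-\eta})$ for some $\eta>0$.

Moving all points by $O(M/m)$ changes the discrepancy by $O(M/m)$. With $M=\lfloor\sqrt m\rfloor$, Koksma's inequality [11, Chapter 2] therefore yields

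$$\Bigl|\sum_{l<M}\frac{W_{m+l}}{m+l}\Bigr|\le C\,\frac Mm\bigl(D_M+m^{-1/2}\bigr).$$

We sum over consecutive blocks of this form. Then $\sum_{l\le m}W_l/l=o(\log m)$ in the irrational case, and the series converges in the Diophantine case. By (3), $\log(f_kr_k)$ is a linear combination of these $J$ sums plus a convergent sequence. This proves 1 and 2.

For algebraic vertices, the numbers $P$, $z$, $\sin\phi_\pm$ and $\cos\phi_\pm$ are algebraic. By (5), $PQ=\sum_i\beta_i\log\alpha_i>0$ with algebraic $\alpha_i,\beta_i$. A nonzero number of this form is transcendental [2, Theorem 2.2]. By [2, Theorem 3.1], a nonzero number $\beta_0+\sum_i\beta_i\log\alpha_i$ with algebraic coefficients of height at most $H\geq2$ has modulus at least $H^{-C}$. Here $C$ depends only on the logarithms and on the degrees. Taking $\beta_0=-l/m$ proves 3. □

For example, the $\ell_1$-norm in the plane has $PQ=32\sqrt2\log(1+\sqrt2)$, so all its nonterminating runs obey the square root law.

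**Resonances** Some arithmetic hypothesis is needed in Theorem 2. To see this, let $s_1<\dots<s_J$ be arc length coordinates of the vertices, and let edge $i$ follow vertex $i$.

**Lemma 3** (Phase locking)**.** *Suppose that $w_1^*,\dots,w_J^*\in(-1,1)$, with $w_0^*:=w_J^*$, satisfy*

$$c_iP\in2\mathbb Z,\qquad w_i^*\equiv w_{i-1}^*+c_is_i\pmod2\qquad(1\le i\le J),\tag{12}$$

$$\sum_i\ell_i\Bigl(1+\frac QPh_i^2\Bigr)(w_i^*)^2=\frac23\sum_ic_iz_i^2.\tag{13}$$

*Put $\bar w:=\sum_i\ell_iw_i^*/P$. Then there is a run for which $k^{(1-\bar w)/2}f(x_k)$ has a limit in $(0,\infty)$.*

*Proof.* Consider an arrival state at vertex 1 with

$$w^-=w_0^*+X,\qquad r=mP+s_1+\frac Y{mP},$$

where $X$ is small, $Y$ is bounded and the integer $m$ is large. By (6), (10) and (12), at vertex $i$ of the following revolution we have

$$r=mP+s_i+\frac{Y}{mP}+O(m^{-2}),\qquad w^+=w_i^*+X+O(1/m).$$

The values $w^+$ stay away from $\pm1$. Hence the numbers of updates do not depend on $Z=(X,Y)$, and the return map is continuous in $Z$.

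Describe the next arrival at vertex 1 by $Z'$, with $m+1$ in place of $m$. Summing (6) and (10) and using $\xi_{i+1}^--\xi_i^+=\ell_i$, we obtain

$$Z'=Z+\frac{F(Z)}m+O(m^{-2}),\qquad F(X,Y):=\frac1P\begin{pmatrix}QY+\frac12\sum\ell_i(w_i^*+X)^2-\frac13\sum c_iz_i^2\\[2pt] PY-\frac12\sum\ell_ih_i^2(w_i^*+X)^2\end{pmatrix}.$$

By (13), $F$ has a zero $Z_*=(0,Y_*)$. We construct an orbit tending to $Z_*$ by the Lyapunov–Perron method.

Choose $\eta\in(0,1)$ such that $G:=DF(Z_*)+\eta\,\mathrm{Id}$ has no eigenvalue on the imaginary axis. In terms of $U_m:=m^\eta(Z_m-Z_*)$ the recursion reads

$$U_{m+1}=G_mU_m+e_m(U_m)/m,\qquad G_m:=\mathrm{Id}+G/m,$$

where the continuous maps $e_m$ tend to zero uniformly on bounded sets. Split $U=U^s+U^u$ along the stable and unstable subspaces of $G$. There are norms on these subspaces, a number $\lambda>0$ and an index $m_0$ such that, for $m\ge m_0$,

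$$|G_mU^s|\le(1-\lambda/m)|U^s|,\qquad|G_mU^u|\ge(1+\lambda/m)|U^u|.$$

Put $|U|:=\max(|U^s|,|U^u|)$ and enlarge $m_0$ so that $|e_m|\le\lambda$ on the unit ball. The formulas

$$\tilde U^s_{m_0}=0,\qquad\tilde U^s_{m+1}=G_mU^s_m+\frac{e^s_m(U_m)}m,\qquad\tilde U^u_m=G_m^{-1}\Bigl(U^u_{m+1}-\frac{e_m^u(U_m)}m\Bigr)$$

define a continuous self-map of the compact convex product $\prod_{m\ge m_0}\{|U_m|\le1\}$. It has a fixed point by the Schauder–Tychonoff theorem.

This fixed point is an orbit with $X_m=O(m^{-\eta})$. It is realized by starting Algorithm 1 from the corresponding arrival state. Equation (3) gives $\log(f_kr_k)=\bar w\log m+\text{const}+o(1)$ during revolution $m$, and (11) completes the proof. □

**Theorem 3** (All exponents occur)**.** *For every $\alpha\in(0,1)$ there are a gauge on $\mathbb R^2$ that is the maximum of four linear functions and a run for which $k^\alpha f(x_k)$ has a limit in $(0,\infty)$.*

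*Proof.* For $\alpha=1/2$, apply Theorem 2 to the $\ell_1$-norm, starting from an arrival state with large $r$. Otherwise put $\bar w:=1-2\alpha\neq0$. For a large integer $L$ consider the trapezoids with vertices

$$(-\zeta,\delta),\quad(1,\theta),\quad(1,-\theta),\quad(-\zeta,-\delta),\qquad\theta:=\tau\zeta,$$

where the parameters range over the box

$$\zeta\in[e^{-3L/2},2e^{-3L/2}],\qquad\delta\in[e^{-2L},4e^{-2L}],\qquad\tau\in[\bar w^{-2},4\bar w^{-2}].$$

The following asymptotics refer to $L\to\infty$ and are uniform on this box.

The two long edges have length $1+O(\zeta)$ and distance $(\delta+\zeta\theta)(1+O(\zeta))\sim\delta$ from the origin. Also $P=2+O(\zeta)$. Every edge contains the foot of the perpendicular from the origin. Hence (5) becomes $cz=\operatorname{arcosh}(z/h_A)+\operatorname{arcosh}(z/h_B)$, and

$$c_1=c_4\sim\frac L{2\zeta},\qquad c_2=c_3=\log\frac2\delta+o(1),\qquad Q\sim\frac L\zeta .$$

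We measure arc length from $(-\zeta,0)$, so that $(s_1,\dots,s_4)=(\delta,\frac P2-\theta,\frac P2+\theta,P-\delta)$. Define

$$w_4^*:=w,\qquad w_1^*:=w_3^*:=w+c_1\delta,\qquad w_2^*:=w+c_1\delta-c_2\theta,$$

where $w$ is determined by $\sum\ell_iw_i^*=\bar wP$. These numbers depend continuously on the parameters. They tend to $\bar w$, because $c_1\delta$ and $c_2\theta$ tend to zero. Condition (12) holds as soon as $c_1P\in2\mathbb Z$ and $c_2P\in4\mathbb Z$.

Now consider three continuous functions on the box.

- The function $c_1P-2\lfloor\frac38Le^{3L/2}\rfloor$ has opposite signs on the two $\zeta$-faces, since $c_1P\sim L/\zeta$.
- The function $c_2P-4L$ tends to $\pm2\log2$ on the two $\delta$-faces.
- The difference of the two sides of (13) equals $L(\tau\bar w^2-\frac83+o(1))$. It has opposite signs on the two $\tau$-faces.

By the Poincaré–Miranda theorem [12], these functions have a common zero for large $L$. Lemma 3 applies to the corresponding trapezoid. □

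In particular, the exponent in Corollary 1 cannot be lowered, and no positive exponent is guaranteed for all runs on all polygons.

## 5 Typical runs on polytopes

For $n\ge3$ the sequence of visited facets need not be periodic, so the arithmetic argument is no longer available. We average over starting data instead. The difficulty is that the iteration distorts their distribution. It turns out that the logarithm of this distortion is, to leading order, linear in the phases $w$. We can therefore control the distortion and the ratio $I_k$ together.

**The return map** For a departure state put $\hat q:=q_\parallel+\rho\nu^+$. This vector is parallel to $B$ and has length $r$. Let

$$\omega:=\hat q/r,\qquad\kappa:=\langle\omega,\nu^+\rangle=\rho/r .$$

The state has coordinates $\sigma=(v,\omega,r,w)$. Here $(v,\omega)$ ranges over the set $\Omega$ of unit vectors that are based on a ridge and point into an adjacent facet. We use the measures

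$$d\mu_0:=\kappa\,dv\,d\omega,\qquad d\mu:=d\mu_0\,dr\,dw=r^{1-n}\rho\,d\rho\,dq_\parallel\,dv\,dw .\tag{14}$$

For $n=2$, $dv$ and $d\omega$ are counting measures. The last expression also defines $\mu$ on arrival states.

Let $T_0\colon\Omega\to\Omega$ be the geodesic map of $\partial K$. It follows $\omega$ to the next ridge and rotates $\omega$ about that ridge into the next facet. It is defined almost everywhere and preserves the finite measure $\mu_0$, by the usual flux argument for billiards [5, Chapter 6]. For $0<t\le1$, direct integration gives

$$\mu_0(\kappa<t)\le Ct^2,\qquad\int_{\kappa\ge t}\kappa^{-2}\,d\mu_0\le C\log\frac2t.\tag{15}$$

Enlarge $r_*$ so that $r_*^{1/3}\ge\rho_*$. Call a departure state *admissible* if $r\ge r_*$ and $\rho\ge r^{1/3}$. Let $\mathcal D$ be the set of admissible states whose flight ends in the relative interior of a ridge with $\rho'\ge(r')^{1/3}$. For $\sigma\in\mathcal D$, let $T\sigma$ be the next departure state. Primes refer to $T\sigma$, and $f,f'$ denote the objective values before and after the flight. Define

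$$\Phi_1:=\log\frac{f'r'}{fr},\qquad\Phi_2:=\log(\text{Jacobian of $T$ with respect to $\mu$}),$$

and let $\mathcal S_R$ be the set of admissible states with $R\le r<2R$.

**Lemma 4** (Distortion)**.** *The map $T$ is injective, and $\mu(\mathcal S_R\setminus\mathcal D)\le CR^{-1/3}$. On $\mathcal D$,*

$$\Phi_1=\frac{w\ell}r+O(r^{-2}),\qquad\Phi_2=-(n-1)\frac{w\ell}r-\frac{\xi^+w}\rho+\frac{2(\xi^-)'w-(\xi^+)'w'}{\rho'}+O\bigl(\rho^{-2}+(\rho')^{-2}\bigr).\tag{16}$$

*In particular, $|\Phi_1|+|\Phi_2|\le C(1/\rho+1/\rho')\le Cr^{-1/3}$.*

*Proof.* The formula for $\Phi_1$ is (3). Let $y$ be the component of $q$ parallel to the current facet. For fixed $w$, the flight follows the flow

$$\dot v=\dot y=V=q-wv .$$

This flow has divergence $(n-1)(1-w)$, and $\dot V=(1-w)V$. By (4), the flight multiplies $V$ by $f/f'$. Liouville's formula shows that it multiplies the flux measure $\langle V,\nu\rangle\,dv\,dy\,dw$ by $(f/f')^{n-1}\ge1$.

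By (9) and (14), the flux measure equals $r^{n-1}(1-w\xi/\rho+O(\rho^{-2}))\,d\mu$. Here $\xi=\xi^+$ at departure and $\xi=\xi^-$ at arrival. The subsequent ridge crossing changes only the coordinate $w$, and its Jacobian is given by (7). Multiplying these factors proves (16). Both the flight and the crossing are injective.

The flights that end in a face of dimension at most $n-3$ form a null set. Any other flight from $\mathcal S_R\setminus\mathcal D$ ends with $|\langle y,\nu\rangle|\le CR^{1/3}$ and $\|y\|\le CR$. These end states have flux measure at most $CR^{2/3}R^{n-2}$. On $\mathcal S_R$ the flux measure is comparable to $R^{n-1}\mu$, which gives the asserted bound. □

**Cancellation over short windows** Let $R$ be large and put $M:=\lfloor R^{1/8}\rfloor$. Denote by $\mathcal D_R$ the part of $\mathcal S_R$ on which $T^M$ is defined.

**Lemma 5** (Averaging)**.** *For $\Phi\in\{\Phi_1,\Phi_2\}$,*

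$$\int_{\mathcal D_R}\Bigl|\sum_{i=0}^{M-1}\Phi\circ T^i\Bigr|\,d\mu\le C\sqrt{M\log R}.$$

*Proof.* We compare $\sigma_i:=T^i\sigma$ with the geodesic $(\bar v_i,\bar\omega_i):=T_0^i(v,\omega)$. Let $\bar\kappa_i$ be the value of $\kappa$ at its $i$th crossing.

*Step 1: geodesics near singularities.* Let $\Omega'$ consist of those $(v,\omega)$ such that, for $0\le i\le M$, both $\bar\kappa_i$ and the distance from $\bar v_i$ to the relative boundary of its ridge are at least $M^{-2}$. Invariance of $\mu_0$ gives $\mu_0(\Omega\setminus\Omega')\le C/M$. Hence the part $\mathcal E$ of $\mathcal D_R$ with $(v,\omega)\notin\Omega'$ satisfies $\mu(\mathcal E)\le CR/M$.

Since $MR^{-1/3}\to0$, the Jacobian of $T^i$ on $\mathcal D_R$ is at least $1/2$ for $i\le M$. The images are admissible and satisfy $R\le r\le3R$. By (15), $\int_{\mathcal D_R}\rho_i^{-2}\,d\mu\le CR^{-1}\log R$. The Cauchy–Schwarz inequality gives

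$$\int_{\mathcal E}\rho_i^{-1}\,d\mu\le C\sqrt{(\log R)/M}.$$

By Lemma 4, the contribution of $\mathcal E$ is therefore at most $C\sqrt{M\log R}$.

*Step 2: shadowing.* Let $\sigma\in\mathcal D_R\setminus\mathcal E$. Unfold the facets crossed by the geodesic into $\mathbb R^{n-1}$. The geodesic becomes a line, with $\bar v_i=v+s_i\omega$. The two normals at the $i$th ridge become one vector $\nu_i$, and $\bar\kappa_i=\langle\omega,\nu_i\rangle$. We claim that $\sigma_i$ lies on this ridge and that

$$v_i=\bar v_i+O(M^4/R)\qquad(0\le i\le M).$$

Suppose that the ridges agree up to some index $i<M$. A crossing preserves $q_\parallel+\rho\nu$ in the unfolding. By (9), this vector differs from $y$ by $O(1/\rho)$. Hence

$$\hat q_{l+1}=\hat q_l+v_{l+1}-v_l+O(1/\rho_l+1/\rho_{l+1})\qquad(l<i).\tag{17}$$

In particular, $\hat q_l=r\omega+O(M)$ for $l\le i$, with a constant independent of $i$. The flight vectors $V_l=\hat q_l+O(1)$ thus make angles $O(M/R)$ with $\omega$. Since all flights have bounded length, the line $v_i+\mathbb RV_i$ passes within $O(M^2/R)$ of $\bar v_{i+1}$.

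Because $\bar\kappa_{i+1}\ge M^{-2}$, this line crosses the hyperplane of the next ridge in the outward direction, within $O(M^4/R)=o(M^{-2})$ of $\bar v_{i+1}$. The crossing point lies in the relative interior of that ridge. By convexity of the facet it is $v_{i+1}$. This proves the claim.

We now have $\rho_i=r\bar\kappa_i+O(M)\ge R/(2M^2)$. Summing (17) again improves this to

$$\hat q_i=(r+s_i)\omega+O(M^4/R),\qquad\rho_i=(r+s_i)\bar\kappa_i+O(M^4/R).$$

Define $\bar w_i\in[-1,1)$ by

$$\bar w_i\equiv w+\sum_{l=1}^ic_l\bar\kappa_l\,(r+s_l)\pmod2 .$$

By (6), $w_i\equiv\bar w_i+O(M^5/R)$ modulo 2. Inserting the estimates for $v_i$ and $\rho_i$ into (16) yields

$$\sum_{i<M}\Phi(\sigma_i)=\frac1r\sum_{i=0}^M\gamma_iw_i+O(M^6/R^2).\tag{18}$$

The coefficients $\gamma_i$ depend only on $(v,\omega)$. They satisfy $|\gamma_i|\le CM^2$ and $\sum\gamma_i^2\le C\sum_{i\le M}\bar\kappa_i^{-2}$.

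*Step 3: decorrelation.* Fix $(v,\omega)\in\Omega'$, and let $\mathbb E$ denote the average over $(r,w)\in[R,2R)\times[-1,1)$. Each $\bar w_i$ is uniformly distributed. On $\mathcal D_R$ we have $w_i-\bar w_i=O(M^5/R)$, unless $\bar w_i$ is within $O(M^5/R)$ of $\pm1$. Therefore

$$\mathbb E\bigl[1_{\mathcal D_R}|w_i-\bar w_i|\bigr]\le CM^5/R .$$

Replacing $w_i$ by $\bar w_i$ in (18) and dropping the remainder thus causes a mean error $O(M^8/R^2)=O(1/R)$. As $\mu(\mathcal S_R)\le CR$, this contributes $O(1)$ to the integral.

For $i<j$, the average of $\bar w_i\bar w_j$ over $w$ equals $\psi(\Theta r+\Theta')$. Here $\psi$ is the autocorrelation of the sawtooth function, which is bounded, 2-periodic and of mean zero. The number $\Theta'$ does not depend on $r$, and

$$\Theta=\sum_{l=i+1}^jc_l\bar\kappa_l\ge C^{-1}M^{-2},$$

because all summands are positive. Averaging over $r$ gives $\mathbb E[\bar w_i\bar w_j]=O(M^2/R)$. Since $M^3\le R$, it follows that

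$$\mathbb E\Bigl(\sum_i\gamma_i\bar w_i\Bigr)^2\le C\sum_{i\le M}\bar\kappa_i^{-2}.$$

By (15) and the invariance of $\mu_0$, the integral of the right-hand side over $\Omega'$ is at most $CM\log R$. The factor $1/r$ in (18) compensates for the length of $[R,2R)$. The Cauchy–Schwarz inequality completes the proof. □

**From short windows to infinite time** Fix $\varepsilon\in(0,1)$. Call a departure state *regular* if all its $T$-iterates are defined, the series $\sum_j\Phi_1(T^j\sigma)$ converges, and all its partial sums have modulus at most $\varepsilon$. Let $\mathcal B$ be the set of departure states with $\rho\ge\rho_*$ that are not regular.

**Lemma 6** (Irregular states are rare)**.** *As $R\to\infty$, $\mu(\mathcal B\cap\{r\le R\})=o(R)$.*

*Proof.* First let $\mathcal W\subseteq\mathcal S_R$ be a measurable set that no $T$-orbit visits twice. We show that, for large $R$,

$$\mu(\mathcal W\cap\mathcal B)\le CR^{-1/40}.\tag{19}$$

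Put $R_m:=2^mR$ and $\varepsilon_m:=R_m^{-1/40}$. Take $R$ so large that $\sum_{m\ge0}\varepsilon_m\le\varepsilon$. Recall that $r$ increases along orbits. Suppose that an orbit enters the shell $\mathcal S_{R_m}$ at index $j_0$. We say that it *fails* at an index $j_1$ with $\sigma_{j_1}\in\mathcal S_{R_m}$ if

$$\sigma_{j_1}\notin\mathcal D\qquad\text{or}\qquad\Bigl|\sum_{j=j_0}^{j_1}\Phi(\sigma_j)\Bigr|>\varepsilon_m\ \text{ for some }\Phi\in\{\Phi_1,\Phi_2\}.$$

An orbit that never fails is infinite, and $r\to\infty$ along it by (1). By the Cauchy criterion its initial state is regular.

Let $\mathcal W_m$ be the set of $\sigma\in\mathcal W$ whose first failure $j_1=j_1(\sigma)$ occurs in shell $m$. For $j\le j_1$, the Jacobian of $T^j$ at $\sigma$ is at least $e^{-1}$. The map $(\sigma,j)\mapsto T^j\sigma$ is injective, because $T$ is injective and no orbit visits $\mathcal W$ twice. Hence every measurable $\Psi\ge0$ satisfies

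$$\int_{\mathcal W_m}\sum_{j=j_0}^{j_1}\Psi(\sigma_j)\,d\mu\le e\int_{\mathcal S_{R_m}}\Psi\,d\mu.\tag{20}$$

Take for $\Psi$ the indicator of $\mathcal S_{R_m}\setminus\mathcal D$. By Lemma 4, failures of the first kind have measure at most $CR_m^{-1/3}$.

For a failure of the second kind put $M:=\lfloor R_m^{1/8}\rfloor$. Averaging over all windows of length $M$ gives

$$\sum_{j=j_0}^{j_1}\Phi(\sigma_j)=\sum_{j=j_0}^{j_1-M+1}\frac1M\sum_{i<M}\Phi(\sigma_{j+i})+O(MR_m^{-1/3}),$$

where the remainder is smaller than $\varepsilon_m/2$. Each window starts in $\mathcal D_{R_m}$. Apply (20) to $\Psi=1_{\mathcal D_{R_m}}M^{-1}|\sum_{i<M}\Phi\circ T^i|$. By Markov's inequality and Lemma 5, these failures have measure at most

$$C\varepsilon_m^{-1}\sqrt{(\log R_m)/M}\le CR_m^{-1/40}.$$

Summing over $m$ proves (19).

Now fix $\delta\in(0,1)$. If $\sigma\in\mathcal S_R\cap\mathcal D$ and $r'-r<\delta$, then by (3) the point $v$ is within $2\delta$ of another ridge. Such states have measure at most $\eta(\delta)R$, where $\eta(\delta)\to0$ as $\delta\to0$. Divide the other states of $\mathcal S_R\cap\mathcal D$ into $\lceil R/\delta\rceil$ sets, on each of which $r$ ranges over a half-open interval of length at most $\delta$. No orbit visits one of these sets twice. By (19) and Lemma 4,

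$$\mu(\mathcal B\cap\mathcal S_R)\le\eta(\delta)R+C\delta^{-1}R^{39/40}.$$

By (15), the inadmissible states with $R\le r<2R$ have measure $O(R^{-1/3})$. Since $\delta$ is arbitrary, $\mu(\mathcal B\cap\{R\le r<2R\})=o(R)$. Summing over dyadic intervals gives the assertion. □

**Theorem 4** (Typical runs on polytopes)**.** *Let $f$ be any polyhedral gauge on $\mathbb R^n$, $n\ge2$. Let $(x_0,d)$ be a random vector with a density on $\mathbb R^{2n}$, and start Algorithm 1 from $x_0$ and $d_0=\lambda d$. Then, for every $\varepsilon>0$, the probability that the run obeys the square root law and satisfies*

$$\sup_{k\ge1}\,\Bigl|\log\frac{f(x_k)/\|d_k\|}{f(x_1)/\|d_1\|}\Bigr|\le\varepsilon$$

*tends to one as $\lambda\searrow0$.*

*Proof.* We may assume $\varepsilon<1$, and we use Lemma 6 with $\varepsilon/2$. Put $u:=d/\|d\|^2$, so that $p_0=u/\lambda$.

Almost surely the first search line is parallel to no facet, and it misses the origin and the cones over all faces of dimension at most $n-3$. Then $v_1$ lies in the relative interior of a ridge, which we orient so that $\langle a,u\rangle<0<\langle b,u\rangle$.

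The law of $(v_1,u)$ does not depend on $\lambda$. It is absolutely continuous with respect to $dv\,du$. Indeed, for fixed $u$, the cone over a null subset of a ridge sweeps out a null subset of $\mathbb R^n$ when it is translated along $\mathbb Ru$.

The state after the first line search is $(v_1,2u/\lambda+v_1)$. Call a state $(v,q)$ with $\langle a,p\rangle<0<\langle b,p\rangle$ *bad* if $\rho<\rho_*$, or if it leads by Lemma 2 to a state in $\mathcal B$. We claim that the bad states with $r\le R$ have $dv\,dq$-measure $o(R^n)$.

Those with $\rho<\rho_*$ have measure $O(R^{n-2})$. For the others, note that

$$dv\,dq=\rho\sin\chi\,d\rho\,d\Lambda\,dq_\parallel\,dv\le\rho\,d\rho\,d\Lambda\,dq_\parallel\,dv .$$

The updates preserve the measure on the right, and each departure state has $O(\rho)$ predecessors. On the departure arc, (8) gives $|d\Lambda|\le C\rho^{-1}dw$. By (14) and Lemma 6, these bad states have measure at most

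$$CR^{n-1}\mu(\mathcal B\cap\{r\le R\})=o(R^n).$$

This proves the claim. After rescaling, it says that the bad pairs $(v_1,u)$ in any bounded set have $dv\,du$-measure tending to zero with $\lambda$. By absolute continuity, the probability of a bad state tends to zero.

If the state is not bad, the run is nonterminating. The quantity $\log(f_kr_k)$ is constant during null-steps and changes by $\Phi_1$ during each flight. It therefore converges and stays within $\varepsilon/2$ of its value at $k=1$. Finally, $I_k=\frac12f_kr_k(1+O(1/r_k))$, where $r_k\ge r_1$ and $r_1\to\infty$ as $\lambda\searrow0$. □

## 6 Summary and outlook

For the exact method without resets, we have shown that the rate found in [3] does not depend on rotational symmetry. It holds for all nonterminating runs on $C^3$ positively curved gauges and on polygons with algebraic vertices. On every polyhedral gauge it holds for most starting data with a short initial direction. In these cases $\|d_k\|$ is asymptotically proportional to the error, with a factor that depends on the run. The qualification "typical" in the expectation of [3] cannot be dropped, since resonant quadrilaterals realize every exponent between zero and one.

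The analysis also describes one source of long sequences of null-steps. Crossing a ridge takes about $c\rho/2$ updates, and on a polygon only of order $\sqrt k$ of the first $k$ iterations move the iterate. By Lemma 2, the outcome of such a sequence can be computed in closed form from the two active gradients.

Several questions remain open. Theorem 4 does not assert the square root law for almost every starting pair, and it does not cover the initialization $d_0=-g_0$. Our estimates do not exclude that, for longer initial directions, a set of positive measure is captured by a resonance. We have also not treated gauges that are neither polyhedral nor smooth with positive curvature, nonhomogeneous perturbations, or inexact line searches.

## References

[1] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics.* Third edition. Springer, 2006.

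[2] A. Baker. *Transcendental Number Theory.* Cambridge University Press, 1975.

[3] F. Bethke, A. Griewank, and A. Walther. "A semismooth conjugate gradients method — theoretical analysis". In: *Optimization Methods and Software* 39.4 (2024), pp. 911–935. We refer to the preprint of January 13, 2023.

[4] Y. Chen. *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data.* 2026. arXiv:2612.20730.

[5] I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai. *Ergodic Theory.* Springer, 1982.

[6] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses.* 2023. arXiv:2301.01530.

[7] Y. Drori and A. B. Taylor. "Efficient first-order methods for convex minimization: a constructive approach". In: *Mathematical Programming* 184 (2020), pp. 183–220.

[8] R. Fletcher and C. M. Reeves. "Function minimization by conjugate gradients". In: *The Computer Journal* 7 (1964), pp. 149–154.

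[9] J. Guo and A. Lewis. *BFGS convergence to nonsmooth minimizers of convex functions.* 2017. arXiv:1703.06690.

[10] Jauny and G. Kumar. *A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems.* 2026. arXiv:2608.11689.

[11] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.

[12] W. Kulpa. "The Poincaré–Miranda theorem". In: *American Mathematical Monthly* 104.6 (1997), pp. 545–550.

[13] M. J. D. Powell. "Restart procedures for the conjugate gradient method". In: *Mathematical Programming* 12 (1977), pp. 241–254.

[14] P. Wolfe. "A method of conjugate subgradients for minimizing nondifferentiable functions". In: *Mathematical Programming Studies* 3 (1975), pp. 145–173.

[15] Y. Xie. *BFGS on convex nonsmooth functions: convergence and failure.* 2026. arXiv:2611.39599.
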